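# The Collapse of Black-Box Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box importance sampling weights an arbitrary sample by minimizing a kernelized Stein discrepancy over the probability simplex. It is known to beat the Monte Carlo rate on a dense class of test functions. We show that, with the two kernels in common use, it can have no polynomial rate at all outside that class. For the RBF kernel, a light-tailed sample in $\mathbb R^d$, and targets that include Gaussian mixtures and probit and logistic posteriors, the weights collapse onto $O((\log n)^{2d})$ of the $n$ points, and the Wasserstein error is at least $(\log n)^{-1-o(1)}$. For a generic smooth target, not even the *mean* is estimated at a polynomial rate, with either the RBF or the inverse multiquadric kernel. This holds even when the sample is drawn exactly from the target, so that the unweighted average has error $O_p(n^{-1/2})$.

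## 1 Introduction

Importance sampling (IS) requires the density of the proposal, which is unavailable when the sample comes from short Markov chains or other complex mechanisms. Liu and Lee (2017) removed this requirement. Their *black-box importance sampling* chooses non-negative, normalized weights that minimize a kernelized Stein discrepancy (KSD) to the target $p$.

The method appears to offer something for nothing: it ignores the proposal and yet converges faster than exact IS. That guarantee is proved for test functions in the reproducing kernel Hilbert space of the Stein kernel. Liu and Lee regard the restriction as mild because this space is dense, and they credit the non-negativity constraint with keeping the weights stable. Users, however, want means, probabilities and quantiles. The practical question is whether black-box weights can replace importance weights for such quantities.

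We answer this question negatively for the RBF kernel of the original method, and for the inverse multiquadric (IMQ) kernel that later became the default.

1. **The weights collapse.** Only polylogarithmically many points (RBF), or $n^{o(1)}$ points (IMQ), keep a positive weight (Theorem 3.1).
2. **The mean has no polynomial rate.** This holds for a generic smooth target, even with an exact i.i.d. sample, and the same is true of any other fixed non-constant $C^1$ test function (Theorem 3.2).
3. **The original benchmark lies at a threshold.** Liu and Lee test on random cosines with Gaussian frequencies. For a Gaussian target, the RBF weights have a polynomial rate on this benchmark. They have none if the log-density of the frequencies is subquadratic (Theorem 3.3 and Proposition 3.4).

The cause is the non-negativity constraint. Positive weights cannot represent the mass of $p$ beyond the farthest sample point, so the optimal KSD cannot be very small. This limits the oscillation of an analytic function whose zero set contains every point of positive weight. The resolution of the method in the bulk of $p$ is therefore limited by the radius of the sample, however many points the bulk contains.

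### Related Works

Previous analyses give upper bounds. Hodgkinson et al. (2020), Riabiz et al. (2022) and Wang et al. (2023) prove convergence in KSD for Markov chain samples. Li et al. (2024) obtain an $o(n^{-1/2})$ KSD rate without the eigenfunction assumption of Liu and Lee, and Hayakawa (2026) obtains rates close to $1/n$ for bounded kernels with exponential spectral decay. Li et al. also show that a weighted sample *can be* compressed to polylogarithmic size at little cost in KSD. We show that the exact minimizer performs such a compression by itself.

Gorham and Mackey (2017) construct non-convergent sequences whose RBF discrepancy tends to zero, and recommend the IMQ kernel. Wenliang and Kanagawa (2020) show that score-based methods can miss the proportions of well-separated modes. Our lower bounds concern the minimizer itself, cover the IMQ kernel, and apply to strongly log-concave targets. We know of no earlier lower bounds of this kind.

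The closest precedent for our method is the self-regularization of the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu (2020) bound its number of atoms in one dimension by counting complex zeros in the optimality condition. Han et al. (2026) and, for a randomly reweighted estimator, Jiang (2026) treat higher dimensions. We borrow the idea of studying the optimality condition as an analytic function. We also use the sample compression idea of Littlestone and Warmuth (1986) and the classical device of hiding small bumps from a quadrature rule (Bakhvalov, 1959).

**Preliminary and Notation.** The dimension $d$ is fixed. We write $B_R$ for the closed ball of radius $R$ about the origin, $x^{(j)}$ for the $j$th coordinate of $x$, $|E|$ for Lebesgue measure, $\|F\|_E=\sup_E|F|$, and $W_1$ for the 1-Wasserstein distance. The two kernels are
$$
k(x,x')=e^{-|x-x'|^2/2\ell^2}\ \ \text{(RBF)},\qquad k(x,x')=(1+|x-x'|^2/\ell^2)^{-\beta},\ \ \beta>0\ \ \text{(IMQ)},
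$$
and $\mathcal H$ is the reproducing kernel Hilbert space of $k$. We fix a constant $A\ge1$. The bandwidth $\ell\in[1/A,A]$ may depend on the sample unless stated otherwise, as it does under the median heuristic. Positive constants $c,C$ may change from line to line. They never depend on $n$, $R$, $\ell$ or the sample.

## 2 Background: Stein Importance Weights

Let $p$ be a positive $C^1$ density on $\mathbb R^d$, with score $s_p=\nabla\log p$ and Stein operator $\mathcal Af=s_p^\top f+\nabla\cdot f$. Put
$$\xi_x=s_p(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d .$$
Then $\langle\xi_x,f\rangle=\mathcal Af(x)$ for $f\in\mathcal H^d$, and the Stein kernel is $k_p(x,x')=\langle\xi_x,\xi_{x'}\rangle$. Given points $x_1,\dots,x_n$ and $\mathbf K_p=[k_p(x_i,x_j)]$, the weights of Liu and Lee are
$$
\hat w\in\arg\min_w\Big\{w^\top\mathbf K_pw:\ \sum_iw_i=1,\ w_i\ge0\Big\}.\tag{1}
$$
Let $S$ be the minimum value, let $\hat p=\sum_i\hat w_i\delta_{x_i}$, and let $N$ be the number of atoms of $\hat p$. The error on a test function $h$ is
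$$\mathrm{err}(h)=\sum_i\hat w_ih(x_i)-\mathbb E_ph .$$

Both kernels have a positive spectral density $\kappa$, and
$$
w^\top\mathbf K_pw=\int\Big|\sum_jw_j\,(s_p(x_j)+\mathrm i\omega)\,e^{\mathrm i\omega^\top x_j}\Big|^2\kappa(\omega)\,d\omega.\tag{2}
$$
Exponential polynomials with distinct frequencies are linearly independent. So $\mathbf K_p$ is strictly positive definite once repeated points are merged, and $\hat p$ is unique.

We define the *witness* $g$ and the *slack* $u$ by
$$
g=\sum_i\hat w_i\xi_{x_i},\qquad u=\mathcal Ag-S .
$$
Then $\|g\|_{\mathcal H^d}^2=S$ and $\mathcal Ag(x_i)=(\mathbf K_p\hat w)_i$. The optimality conditions of (1) read
$$
u(x_i)\ge0\ \text{ for all } i,\qquad u(x_i)=0\ \text{ whenever }\hat w_i>0.\tag{3}
$$

## 3 Collapse of the Weights

We use two assumptions on the target and one on the sample.

**Assumption 1.** $|s_p(x)|\le A(1+|x|)$ for all $x$, and $\mathbb E_p\,e^{|x|^2/A}\le A$.

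This implies $p(x)\ge ce^{-C|x|^2}$.

**Assumption 2.** There is an entire function $Q$ such that $Qs_p$ extends to an entire map, $|Q(z)|+|(Qs_p)(z)|\le e^{A(1+|z|^2)}$ on $\mathbb C^d$, and $Q(x)\ge e^{-A(1+|x|^2)}$ on $\mathbb R^d$.

For large $A$, both assumptions hold with $Q=p$ for finite Gaussian mixtures and for probit regression with a Gaussian prior. These are the two examples of Liu and Lee. They also hold for logistic regression with a Gaussian prior, with $Q$ the reciprocal of the likelihood.

**Assumption 3.** For each $i$, the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$, restricted to the complement of these points, has a density bounded by $n^A$.

This covers i.i.d. draws from any bounded density. It also covers unadjusted, stochastic-gradient and Metropolis-adjusted Langevin chains with step size at least $1/n$, started from a bounded density. No mixing is required.

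We call a sample *light-tailed* if $\max_i|x_i|\le A\sqrt{\log n}$ with probability tending to one. For large $A$, this holds whenever the $x_i$ are uniformly sub-Gaussian.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $R\ge2$.*

*i) For every set of points in $B_R$, of any size,*
$$
W_1(\hat p,p)\ge\frac{c}{R^2\log R}\ \ \text{(RBF)},\qquad W_1(\hat p,p)\ge e^{-CR}\ \ \text{(IMQ)}.
$$
*If $d=1$ and the kernel is RBF, then also $N\le CR^2$.*

*ii) Let Assumption 3 hold and $R\le n$. Outside an event of probability at most $1/n$, if all points lie in $B_R$, then*
$$
N\le C(R^2\log n)^d\ \ \text{(RBF)},\qquad N\le e^{CR}(\log n)^d\ \ \text{(IMQ)}.
$$

**Remark.** i) For a light-tailed sample, the RBF weights satisfy $N\le C(\log n)^{2d}$ and $W_1(\hat p,p)\ge c/(\log n\log\log n)$ with probability tending to one. For the IMQ kernel, $N$ and $1/W_1(\hat p,p)$ are at most $e^{C\sqrt{\log n}}=n^{o(1)}$.

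ii) Some atom has mass at least $1/N$, so every marginal distribution function is wrong by at least $1/(2N)$ somewhere. The effective sample size of $\hat p$ is at most $N$, even for a perfect sample. A small effective sample size therefore does not indicate a poor proposal.

iii) The RBF bound on $W_1$ also holds for any feasible weights whose objective is within $e^{-CR^2\log R}$ of the minimum (Appendix C).

### 3.1 Convergence Rate

One might hope that the collapse affects only rough test functions. In fact it affects any fixed test function, because the output is determined by the scores at the few points that survive. The next result needs neither Assumption 2 nor Assumption 3.

Let $p_0$ be a $C^\infty$ density satisfying Assumption 1. Let $h\in C^1(\mathbb R^d)\cap L^1(p_0)$ be non-constant on a closed ball $U$, for example $h(x)=x^{(1)}$. Let $\mathcal D$ be the Fréchet space of $C^\infty$ functions that vanish outside $U$. We consider the targets
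$$p_\psi\propto p_0e^{\psi},\qquad\psi\in\mathcal D,$$
under either of two sampling schemes:

- **(a)** the $x_i$ are i.i.d. from the target $p_\psi$, and the bandwidth is fixed;
- **(b)** the $x_i$ come from any light-tailed mechanism that does not depend on $\psi$.

We write $\mathbb P_\psi$ for probabilities when the target is $p_\psi$.

**Theorem 3.2.** *Under either scheme, the following hold.*

*i) For every integer $r\ge2$ there are a constant $C$ and a sequence $\psi_n\in\mathcal D$ with $\|\psi_n\|_{C^r}\to0$ such that*
$$
\mathbb P_{\psi_n}\big(|\mathrm{err}(h)|>\epsilon_n\big)\to1,\qquad \epsilon_n=(\log n)^{-C}\ \ \text{(RBF)},\qquad\epsilon_n=e^{-C\sqrt{\log n}}\ \ \text{(IMQ)}.
$$

*ii) For either kernel and every $\psi$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$
\limsup_{n\to\infty}\ \mathbb P_\psi\big(|\mathrm{err}(h)|>n^{-\epsilon}\big)=1\qquad\text{for every }\epsilon>0 .
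$$

Suppose that $h\in L^2(p_0)$. Under scheme (a), the unweighted average has error $O_p(n^{-1/2})$ on all of these targets. So does exact IS under scheme (b) with i.i.d. draws from $p_0$. If $p_0$ is Gaussian and $\|\psi\|_{C^2}$ is small, the targets are strongly log-concave, so the failure has nothing to do with separated modes.

For the targets of Theorem 3.1 we can say how much smoothness the RBF weights demand of a test function. Put $\Delta(\omega)=\mathrm{err}(e^{\mathrm i\omega^\top x})$. Draw $\omega$ from a density $\lambda$ and $b$ uniformly from $[0,2\pi]$. The mean square error on random cosines is
$$
\mathrm{MSE}_\lambda=\mathbb E_{\omega,b}\big[\mathrm{err}(\cos(\omega^\top x+b))^2\big]=\tfrac12\int|\Delta(\omega)|^2\lambda(\omega)\,d\omega .
$$
With uniform weights on an exact sample, its expectation would be at most $1/n$ for every $\lambda$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and use the RBF kernel. For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $R\ge2$ and every set of points in $B_R$,*
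$$
\int_{|\omega|\le C_\epsilon R}|\Delta(\omega)|\,d\omega\ \ge\ c\,e^{-\epsilon R^2}.\tag{4}
$$
*Suppose further that the sample is light-tailed, and that $\lambda$ is positive and continuous with $\log\lambda(\omega)=o(|\omega|^2)$ as $|\omega|\to\infty$. Then $\mathbb P(\mathrm{MSE}_\lambda>n^{-\epsilon})\to1$ for every $\epsilon>0$.*

The Gaussian target shows how far these bounds could be improved.

**Proposition 3.4.** *Let $p=\mathcal N(0,I)$, use the RBF kernel, and let the sample be light-tailed with $S=O_p(1/n)$. With probability tending to one,*
$$
\sup_{|\omega|\le c\sqrt{\log n}}|\Delta(\omega)|\le n^{-c},\qquad W_1(\hat p,p)\le\frac C{\sqrt{\log n}},\qquad N\ge c(\log n)^d .
$$

The condition on $S$ holds for a fixed bandwidth and i.i.d. draws from $q$ with $p/q$ bounded (Liu and Lee, 2017). The first bound makes $\mathrm{MSE}_\lambda$ polynomially small for every sub-Gaussian $\lambda$, so the condition on $\lambda$ in Theorem 3.3 is sharp. The other two show that $1/W_1$ and $N$ are truly polylogarithmic. In particular, $N\asymp\log n$ when $d=1$.

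### 3.2 Other Kernels

The loss in Theorem 3.2 is not forced by the black-box setting. The following elementary observation shows that it disappears for a kernel of finite smoothness.

**Proposition 3.5.** *Solve (1) with a Matérn kernel whose space is the Sobolev space $H^\nu(\mathbb R^d)$, for an integer $\nu>d/2+1$. Suppose that $h-\mathbb E_ph=\mathcal Af$, where $f$ is smooth and its derivatives of order at most $\nu$ grow at most polynomially. Then, for points in $B_R$ with $R\ge2$,*
$$|\mathrm{err}(h)|\le CR^C\sqrt S .$$
*The hypothesis holds for $h(x)=x^{(1)}$ and every target $p_\psi$ with $p_0=\mathcal N(0,I)$.*

Under scheme (a), comparison with uniform weights gives $\mathbb ES\le\mathbb E_p[k_p(x,x)]/n$. So the Matérn weights estimate the mean with error $O_p(n^{-1/2}(\log n)^C)$, on the same targets and samples for which the RBF and IMQ weights have no polynomial rate.

## 4 Conclusion

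With the RBF or IMQ kernel and a light-tailed sample, black-box importance sampling discards almost all of the sample. Its fast convergence in KSD can coexist with subpolynomial convergence for probabilities and means. Kernels of finite smoothness avoid the loss for the mean.

Our results are asymptotic in fixed dimension. They concern the solution of (1), so they do not cover penalized or early-stopped variants. Two questions remain open. The first is the exact exponent of $\log n$ in $N$ for the RBF kernel when $d\ge2$, which lies between $d$ and $2d$ for the Gaussian target. The second is whether the conclusion of Theorem 3.2 for the mean holds at a specific analytic target, such as a Gaussian mixture.

# Appendix

## A Analytic Functions of Small Index

For a cube $I=y+[-\rho,\rho]^d$, let $I^*=\{z\in\mathbb C^d:|z-y|<20\sqrt d\,\rho\}$. Let $F\not\equiv0$ be a real scalar- or vector-valued function on $I$, and let $D\ge1$. We say that $F$ has *index at most $D$ on $I$* if it extends holomorphically to $I^*$ and
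$$\|F\|_{I^*}\le e^D\|F\|_I .$$

Such functions behave like polynomials of degree $O(D)$. Estimates of this type are well known (see, e.g., Brudnyi, 1999). We derive those we need from three classical facts.

- *Pólya's inequality.* If $P$ is a monic complex polynomial of degree $m$, then $\{t\in\mathbb R:|P(t)|<\sigma^m\}$ has length at most $4\sigma$.
- *Markov's inequality.* If $P$ has degree at most $m$, then $\|P'\|_{[-1,1]}\le m^2\|P\|_{[-1,1]}$.
- *Wongkew's theorem (1993).* The points of $[-1,1]^d$ within distance $\delta$ of the zero set of a nonzero real polynomial of degree at most $m$ have volume at most $C_d\,m\delta$.

**Lemma A.1.** *Let $F$ have index at most $D$ on a cube $I$ of half-side $\rho$.*

*a) For every $\tau>0$, $\ |\{x\in I:|F(x)|<\tau^{2D}\|F\|_I\}|\le C\tau|I|$. Hence, for measurable $E\subset I$,*
$$\|F\|_E\ge(c|E|/|I|)^{2D}\|F\|_I.\tag{5}$$
*If $d=1$, then $F$ has at most $2D$ zeros in $I$.*

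*b) For every $m$ there is a real polynomial $P$ of degree at most $m$ with $\|F-P\|_I\le e^{D-m}\|F\|_I$.*

*c) For every multi-index $\alpha$, $\ \|\partial^\alpha F\|_I\le C_\alpha(D^2/\rho)^{|\alpha|}\|F\|_I$.*

*d) If $F$ is scalar, there is a set $G\subset I$ with $|G|\ge|I|/2$ such that every point $x$ within distance $c\rho/D$ of $G$ lies in $I$ and satisfies $|F(x)|\ge e^{-CD}\|F\|_I$.*

*Proof.* Normalize so that $I=[-1,1]^d$ and $\|F\|_I=|F(x_0)|=1$, with $x_0\in I$.

a) Replacing $F$ by $F(x_0)^\top F$, we may assume that $F$ is scalar. We may also assume $\tau\le1/8$. For a real unit vector $v$, put $f(t)=F(x_0+2\sqrt d\,tv)$. Then $|f(0)|=1$, and $|f|\le e^D$ on $|t|\le8$. By Jensen's formula, $f$ has $m\le D/\log2\le2D$ zeros $a_1,\dots,a_m$ in $|t|\le4$. This proves the claim for $d=1$.

Let $f_0=f/\prod_j(t-a_j)$. Then $|f_0(0)|\ge4^{-m}$, and $|f_0|\le e^D4^{-m}$ by the maximum principle on $|t|\le8$. The function $\log(e^D4^{-m}/|f_0|)$ is therefore non-negative and harmonic on $|t|<4$, and at most $D$ at the origin. Harnack's inequality gives $|f_0|\ge e^{-D}4^{-m}$ on $|t|\le1$.

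By Pólya's inequality with $\sigma=8\tau$,
$$|f(t)|\ge e^{-D}(2\tau)^m\ge\tau^{2D}$$
for all $t\in[0,1]$ outside a set of length $32\tau$. Integrating in polar coordinates about $x_0$ proves the first claim. Taking $\tau=|E|/(2C|I|)$ gives (5).

b) By Cauchy's estimate on complex lines, the homogeneous term of degree $j$ in the Taylor series of $F$ is at most $e^D10^{-j}$ on $|z|\le2\sqrt d$. So the Taylor polynomial of degree $m$ satisfies $|F-P|\le e^{D-m}$ on this complex ball.

c) Take $m=\lceil D\rceil$ in the proof of b). Cauchy's estimate bounds $\partial^\alpha(F-P)$ on $I$ by $C_\alpha$. Since $\|P\|_I\le2$, Markov's inequality bounds each component of $\partial^\alpha P$ by $2m^{2|\alpha|}$.

d) By a), there is $\epsilon=e^{-CD}$ such that $E=\{x\in I:|F(x)|<4\epsilon\}$ has measure at most $|I|/4$. By b), there is $P$ of degree at most $CD$ with $\|F-P\|_I\le\epsilon$. Then $|P|\ge3\epsilon$ on $I\setminus E$.

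Obtain $G$ from $I\setminus E$ by removing all points within distance $2c/D$ of $\partial I$ or of $\{P^2=4\epsilon^2\}$. For small $c$, Wongkew's theorem shows that this removes measure at most $|I|/4$. By continuity, $|P|>2\epsilon$, and so $|F|>\epsilon$, within distance $c/D$ of $G$. ∎

## B The Index of the Witness

**Lemma B.1.** *Let Assumption 1 hold, and let all points lie in $B_R$ with $R\ge2$. Let $F=g$ or, if Assumption 2 also holds, $F=Qu$. There is $C_0\ge2$ such that, with $I_0=[-C_0R,C_0R]^d$,*
$$
\|F\|_{I_0}\ge e^{-CR^2},\qquad|F(z)|\le e^{C(R^2+|z|^2)}.\tag{6}
$$
*The holomorphic extension and the upper bound hold on $\mathbb C^d$ for the RBF kernel, and on $|\mathrm{Im}\,z|\le\ell/2$ for the IMQ kernel. In particular, for the RBF kernel, $F$ has index at most $CR^2$ on $I_0$.*

*Moreover, fix $\rho\le\rho_0:=1/(40A\sqrt d)$. On every cube $I\subset I_0$ of half-side $\rho$, the index of $F$ is at most*
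$$
D_R=C_\rho R^2\log R\ \ \text{(RBF)},\qquad D_R=e^{C_\rho R}\ \ \text{(IMQ)}.\tag{7}
$$
*The constants depend on $p$ only through $A$.*

*Proof.*

**Step 1: Bounding the discrepancy from below.** Let
$$T=R+\ell^2(1+A(1+R)),\qquad\gamma(x)=e^{-|x-Te_1|^2/2\ell^2}.$$
For the RBF kernel, $\|\gamma\|_{\mathcal H}=1$. For the IMQ kernel, we use
$$(1+|x|^2)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}e^{-t|x|^2}dt .$$
Keeping only $t\in[1/2,1]$ shows that the IMQ spectral density is at least a constant times the RBF one. Hence $\|\gamma\|_{\mathcal H}\le C$ in both cases.

For $x\in B_R$, the choice of $T$ gives
$$
\mathcal A(\gamma e_1)(x)=\Big(s_p(x)^\top e_1+\frac{T-x^{(1)}}{\ell^2}\Big)\gamma(x)\ge\gamma(x)\ge e^{-CR^2}.
$$
The weights are non-negative and sum to one, so
$$C\sqrt S\ge\langle g,\gamma e_1\rangle=\sum_i\hat w_i\,\mathcal A(\gamma e_1)(x_i)\ge e^{-CR^2}.$$
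Thus $S\ge e^{-CR^2}$.

**Step 2: Bounding $F$ from above.** On the stated complex domains, $k(x,z)$ and its derivatives of order at most three are bounded by $Ce^{C|\mathrm{Im}\,z|^2}$, uniformly in real $x$. For the IMQ kernel, this is because $1+\ell^{-2}\sum_j(z^{(j)}-x^{(j)})^2$ has real part at least $3/4+|\mathrm{Re}\,z-x|^2/\ell^2$.

Since $|s_p(x_i)|\le CR$, the function $g$ and its first two derivatives are bounded by $CRe^{C|\mathrm{Im}\,z|^2}$. Also $S\le\max_ik_p(x_i,x_i)\le CR^2$. Together with $Qu=(Qs_p)^\top g+Q\,(\nabla\cdot g-S)$, this gives the upper bound in (6).

**Step 3: Bounding $F$ from below.** Let $\chi$ be a 1-Lipschitz cutoff with values in $[0,1]$, equal to one on $B_L$ and zero outside $B_{L+1}$. Since $p\,\mathcal Ag=\nabla\cdot(pg)$,
$$
\int\chi\,p\,u=-\int p\,g^\top\nabla\chi-S\int\chi\,p\le CRe^{-L^2/A}-S/2\le-S/4
$$
when $L$ is a large multiple of $R$, by Assumption 1 and Step 1. So $|u|\ge S/4$ somewhere in $B_{L+1}$. Under Assumption 2, $|Qu|\ge e^{-CR^2}$ at that point.

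For $g$, put $M=\|g\|_{B_{R+1}}$. At an atom $x_i$, Taylor's formula gives $|\nabla\cdot g(x_i)|\le C(M/t+Rt)$ for $0<t\le1$. By (3),
$$S=\mathcal Ag(x_i)\le C(RM+M/t+Rt).$$
Choose $t=e^{-C'R^2}$ with $C'$ so large that $CRt\le S/2$. Then $M\ge e^{-CR^2}$. This proves (6).

**Step 4: Passing to small cubes.** For the RBF kernel, apply (5) on $I_0$ with $E=I$. This gives
$$\|F\|_I\ge e^{-C_\rho R^2\log R},\tag{8}$$
and (7) follows from (6).

For the IMQ kernel, take a chain $I_1,\dots,I_m=I$ of cubes of half-side $\rho$ in $I_0$. Choose it so that $\|F\|_{I_1}=\|F\|_{I_0}$, consecutive centres are within distance $\rho$, and $m\le CR/\rho$. Since $\rho\le\rho_0$, the function $F$ is holomorphic on every $I_j^*$ and bounded there by some $M_0=e^{CR^2}$.

Put $a_j=1+\log(M_0/\|F\|_{I_j})$. Then $F$ has index at most $a_j$ on $I_j$, and $a_1\le CR^2$. As $|I_j\cap I_{j+1}|\ge2^{-d}|I_j|$, inequality (5) gives $a_{j+1}\le Ca_j$. Hence $a_m\le e^{C_\rho R}$. ∎

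## C Collapse of the Weights

When $d\ge2$, the zero set of $u$ can be a hypersurface, and it depends on the sample. The next lemma shows that no such hypersurface passes through many sample points.

**Lemma C.1.** *Let Assumption 3 hold and $n\ge2$. Fix $B\ge1$, $D\ge1$ and a cube $I$ with $|I|\le n^B$. With probability at least $1-n^{-B}$, no scalar function of index at most $D$ on $I$ vanishes at more than $C_B(D\log n)^d$ distinct sample points in $I$.*

*Proof.* Let $\mathcal F$ be the class of such functions with $\|F\|_I=1$. It is compact by Montel's theorem. Put $\tau=c\,n^{-2-2A-3B}$ with $c$ small. Choose $m\le C_BD\log n$ such that $V=\binom{m+d}d$ satisfies
$$(V+1)e^{D-m}<\tau^{2D}.$$
Let $v(x)\in\mathbb R^V$ list the monomials of degree at most $m$. Let $Z$ be the compact set of tuples $(z_1,\dots,z_{2V})\in I^{2V}$ with two properties:

1. some $F\in\mathcal F$ vanishes at $z_1,\dots,z_V$;
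2. each $v(z_i)$ with $i>V$ is a linear combination of $v(z_1),\dots,v(z_V)$ with coefficients in $[-1,1]$.

Any $2V$ zeros in $I$ of a member of $\mathcal F$ can be ordered to form a tuple in $Z$. To see this, choose among their vectors $v(z_i)$ a basis of their span with maximal volume, and list it first. Property 2 then follows from Cramer's rule.

We next bound $|Z|$. Fix $z_1,\dots,z_V$ with property 1, and fix *one* $F\in\mathcal F$ that vanishes there. Let $P$ be its approximation from Lemma A.1b, so that $|P(z_j)|\le e^{D-m}$ for $j\le V$. Property 2 forces, for every $i>V$,
$$|F(z_i)|\le|P(z_i)|+e^{D-m}\le(V+1)e^{D-m}<\tau^{2D}.$$
By Lemma A.1a, each such $z_i$ lies in a fixed set of measure at most $C\tau|I|$. Fubini's theorem gives $|Z|\le(C\tau|I|^2)^V$.

Call an index $i$ *new* if $x_i\notin\{x_1,\dots,x_{i-1}\}$. Fix $2V$ distinct indices. By Assumption 3 and successive conditioning, the law of the corresponding points, on the event that all these indices are new, has density at most $n^{2AV}$. A union bound over ordered tuples of indices shows that the probability that some $F\in\mathcal F$ vanishes at $2V$ distinct sample points in $I$ is at most
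$$n^{2V}n^{2AV}|Z|\le(C\tau n^{2+2A+2B})^V\le n^{-B}.$$
Finally, $2V\le C_B(D\log n)^d$. ∎

**Proof of Theorem 3.1.** By (3), every atom of $\hat p$ is a zero of $F=Qu$.

i) Apply Lemmas B.1 and A.1d on $I=[-\rho_0,\rho_0]^d$. We obtain a set $G$ with $p(G)\ge c$ such that no atom lies within distance $\delta=c/D_R$ of $G$. The 1-Lipschitz function $f=(\delta-\mathrm{dist}(\cdot,G))_+$ vanishes at all atoms, so
$$W_1(\hat p,p)\ge\mathbb E_pf\ge c\delta .$$
The bound on $N$ for $d=1$ is Lemma A.1a applied on $I_0$.

ii) For the RBF kernel, apply Lemma C.1 on $I_0$ with $D=CR^2$ and a large constant $B$. For the IMQ kernel, cover $B_R$ by $CR^d$ cubes of half-side $\rho_0$ inside $I_0$. Apply Lemma C.1 on each with $D=D_R$ and a large constant $B$, and take a union bound. Lemma C.1 holds simultaneously for all functions of the given index, so $F$ and $\ell$ may depend on the sample. ∎

For Remark iii), let $w$ be feasible with objective at most $S+\epsilon$. By convexity and (3),
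$$\epsilon\ge2(w-\hat w)^\top\mathbf K_p\hat w=2\sum_iw_i|u(x_i)|.$$
By (8) and Lemma A.1d, $|u|\ge e^{-CR^2\log R}$ on the support of $f$. If $\epsilon\le e^{-C'R^2\log R}$ with $C'$ large, then $w$ gives this set mass at most $p(G)/2$. The same test function gives the bound.

## D Convergence Rate

### D.1 Proof of Theorem 3.2

Constants here may depend on $p_0$, $h$, $U$ and $r$. We first perturb $p_0$ so that the atoms must leave a hole. We then change the target inside the hole without changing the output.

**Step 1: Constructing the targets.** After enlarging $A$, all targets with $\|\psi\|_{C^1}\le1$ satisfy Assumption 1. Take $R=C\sqrt{\log n}$ such that, under either scheme, the sample lies in $B_R$ with probability $1-o(1)$, uniformly over these targets.

After relabelling coordinates, there is a cube $I$ in the interior of $U$, of half-side $\rho\le\rho_0$, on which $|\partial_1h|\ge c$. For large $n$ we have $I\subset I_0$. With $D_R$ from (7), put
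$$L=D_R^2,\qquad\delta=L^{-2},\qquad\eta=L^{-2r-3}.$$
Fix $\chi\in\mathcal D$ with $\chi=1$ near $I$, and set
$$
\psi^0(x)=\pi^{-1}\delta^{r+1}\chi(x)\sum_{j=1}^d\sin(\pi x^{(j)}/\delta).
$$
Then $\|\psi^0\|_{C^r}\le C\delta$.

Let $J$ range over the cells of the grid $\eta\mathbb Z^d$ that are contained in $I$, and let $y_J$ be the centre of $J$. Fix a smooth $\phi\ge0$ with integral one and compact support in $(-\frac12,\frac12)^d$. Define
$$
b_J(x)=\eta^{r+1}(\partial_1\phi)\Big(\frac{x-y_J}\eta\Big),\qquad p^\theta=p_{\psi^0}+\sum_J\theta_Jb_J,
$$
where the $\theta_J$ are independent and uniform on $[0,1]$. Each $b_J$ integrates to zero. So for large $n$ we have $p^\theta=p_{\psi^0+\psi^\theta}$, where
$$
\psi^\theta=\log\Big(1+\sum_J\theta_Jb_J/p_{\psi^0}\Big),\qquad\|\psi^\theta\|_{C^r}\le C\eta,\qquad\|\psi^\theta\|_{C^1}\le C\eta^r .
$$

**Step 2: Finding an empty cell.** We claim that, for large $n$, every $\theta$ and every sample in $B_R$, some cell contains no atom of $\hat p$.

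Let $g$ and $u$ be the witness and the slack for the target $p^\theta$. Write $g_j$ for the components of $g$, and put $M=\|g\|_I$. Lemmas B.1 and A.1c give $M>0$ and
$$\|\partial^\alpha g\|_I\le C_\alpha L^{|\alpha|}M.\tag{9}$$
On $I$ we have
$$
u=\big(s_{p_0}^\top g+\nabla\cdot g-S\big)+\delta^r\sum_{j=1}^d\cos(\pi x^{(j)}/\delta)\,g_j+(\nabla\psi^\theta)^\top g.\tag{10}
$$

Choose $y\in I$ and $j$ with $|g_j(y)|\ge M/\sqrt d$, and let $m=2r+2$. Choose points $y_a=y_0+a\delta e_j\in I$, for $a=0,\dots,m$, within distance $(m+1)\delta$ of $y$ and with $y_0^{(j)}\in\delta\mathbb Z$. Since $L\delta\to0$, (9) shows that the numbers $g_j(y_a)$ have a common sign and modulus at least $M/(2\sqrt d)$.

Apply the finite difference $f\mapsto\sum_a(-1)^a\binom maf(y_a)$ to each term of (10).

- The first bracket contributes at most $C\delta^mL^{m+1}M=CL^{-2r-1}M$, by (9).
- The cosine terms with index other than $j$ obey the same bound, because their cosine factors are constant along the segment.
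- The last term contributes at most $C\eta^rM\le CL^{-2r-1}M$.
- In the $j$th cosine term, the cosine alternates between $1$ and $-1$. All summands have the same sign, and the total has modulus at least $c\delta^rM=cL^{-2r}M$.

Hence $|u(y_a)|\ge cL^{-2r}M$ for some $a$. The score of $p^\theta$ is bounded in $C^1(I)$, so (9) gives $\|\nabla u\|_I\le CL^2M$. Thus $u$ has no zero in $I$ within distance $cL^{-2r-2}$ of $y_a$. Since $\eta=L^{-2r-3}$, this region contains a whole cell for large $n$. By (3), that cell contains no atom.

**Step 3: Hiding a bump in the cell.** For a fixed cell $J$, let $\hat p_J$ be the solution of (1) that uses only the points outside $J$, with the same bandwidth. If there are no such points, set $\hat p_J=\delta_0$. If $\hat p(J)=0$, then $\hat p=\hat p_J$ by uniqueness.

The density $p^\theta$ and its score outside $J$ do not depend on $\theta_J$. Under scheme (a), the law of the collection of points outside $J$ therefore does not depend on $\theta_J$. Under scheme (b), the whole sample and the bandwidth are independent of $\theta$. In both cases, $\hat p_J$ is independent of $\theta_J$ given the other coefficients.

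On the other hand, $\mathbb E_{p^\theta}h$ is affine in $\theta_J$. Integration by parts shows that its slope has modulus
$$
\Big|\int b_Jh\Big|=\eta^{r+2}\Big|\int\phi\Big(\frac{x-y_J}\eta\Big)\partial_1h(x)\,dx\Big|\ge c\,\eta^{r+d+2}.
$$
Therefore, under the joint law of $\theta$ and the sample,
$$\mathbb P\big(|\mathbb E_{\hat p_J}h-\mathbb E_{p^\theta}h|\le t\big)\le Ct\,\eta^{-r-d-2}.$$
There are at most $C\eta^{-d}$ cells. Step 2 and a union bound give
$$\mathbb P\big(|\mathrm{err}(h)|\le\eta^{r+2d+3}\big)\le C\eta+o(1).$$
Some value of $\theta$ satisfies the same bound, and we take $\psi_n=\psi^0+\psi^\theta$ for that value. Since $\eta^{r+2d+3}$ is a fixed negative power of $D_R$, part i) follows from (7).

**Step 4: Passing to a generic target.** For $m\ge1$, let
$$
\mathcal G_m=\bigcup_{n\ge m}\Big\{\psi\in\mathcal D:\ \mathbb P_\psi\big(|\mathrm{err}(h)|>n^{-1/m}\big)>1-1/m\Big\}.
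$$
For a fixed sample, $\mathrm{err}(h)$ is continuous in $\psi$. Indeed, after merging repeated points, (1) has a unique solution and its coefficients are continuous in $\psi$. For fixed $n$, the law of the sample is continuous in $\psi$ in total variation. By Fatou's lemma, the probability above is lower semicontinuous in $\psi$, so $\mathcal G_m$ is open.

Every neighbourhood of a given $\psi\in\mathcal D$ contains a $C^r$ ball about $\psi$ for some $r\ge2$. Part i), applied with $p_\psi$ in place of $p_0$, shows that this ball meets $\mathcal G_m$. So $\mathcal G_m$ is dense. By Baire's theorem, $\bigcap_m\mathcal G_m$ is a dense $G_\delta$ set, and each of its elements satisfies ii). ∎

### D.2 Proof of Theorem 3.3

We build a test function from the slack itself. Let $F=Qu$ and, for a large $K$ to be chosen, put
$$f(x)=F(x)^2e^{-K|x|^2}.$$
Then $f\ge0$, and $f$ vanishes at every atom by (3). Hence $|\mathrm{err}(f)|=\mathbb E_pf$.

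There is $C_1\ge1$, independent of $K$, such that for all large $K$ the entire extension of $f$ satisfies
$$
|f(x+\mathrm iy)|\le e^{C_1R^2-K|x|^2/2+2K|y|^2},\qquad\|f\|_{L^1}\ge K^{-C_1R^2}.\tag{11}
$$
The first bound follows from (6). For the second, apply Lemma A.1a on $I_0$ with $\tau=cK^{-d/2}$. It gives $|F|\ge K^{-CR^2}$ on at least half of the cube $[-R/\sqrt K,R/\sqrt K]^d$, and $e^{-K|x|^2}\ge e^{-dR^2}$ on this cube.

Put $T^2=12C_1R^2(\log K)/K$. For large $K$, (11) gives
$$\int_{|x|>T}f\le e^{C_1R^2-KT^2/4}\le\tfrac12\|f\|_{L^1}.$$
Since $p\ge ce^{-CT^2}$ on $B_T$, we can fix $K=K(\epsilon)$ so that
$$\mathbb E_pf\ge c\,e^{-\epsilon R^2}\|f\|_{L^1}.\tag{12}$$

Let $\tilde f(\omega)=\int f(x)e^{-\mathrm i\omega^\top x}dx$. Then $|\tilde f|\le\|f\|_{L^1}$. Shifting the contour by $y=-\omega/(4K)$ and using (11) also gives $|\tilde f(\omega)|\le e^{C_1R^2-|\omega|^2/8K}$. By Fourier inversion and $|\Delta|\le2$,
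$$
\mathbb E_pf\le\|f\|_{L^1}\int_{|\omega|\le\Omega}|\Delta(\omega)|\,d\omega+2\int_{|\omega|>\Omega}e^{C_1R^2-|\omega|^2/8K}d\omega .
$$
Take $\Omega=C_\epsilon R$ with $C_\epsilon$ large. By (11), the last term is then at most half of the right side of (12). This proves (4).

By the Cauchy–Schwarz inequality and the assumption on $\lambda$,
$$
\mathrm{MSE}_\lambda\ge\frac{c\,e^{-2\epsilon R^2}}{|B_{C_\epsilon R}|}\,\min_{B_{C_\epsilon R}}\lambda\ \ge\ e^{-3\epsilon R^2}
$$
for large $R$. Take $R=A\sqrt{\log n}$. Since $\epsilon$ is arbitrary, the second claim follows. ∎

### D.3 Proof of Proposition 3.4

We work on the event that $S\le n^{-1/2}$ and $\max_i|x_i|\le A\sqrt{\log n}$, and take $n$ large.

*Frequencies.* Let $\varphi$ be the characteristic function of $\hat p$, and put $v(\omega)=\nabla\varphi(\omega)+\omega\varphi(\omega)$. By (2), $S=\int|v|^2\kappa$, where $\kappa$ is the density of $\mathcal N(0,\ell^{-2}I)$.

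Let $\Omega=\sqrt{\log n}/(2A)$. On $B_{\Omega+1}$ we have $\kappa\ge cn^{-1/4}$, and $v$ and its derivative are bounded by $C\log n$. For $\omega\in B_\Omega$, integrating over a ball of radius $c|v(\omega)|/\log n$ about $\omega$ gives
$$S\ge c\,|v(\omega)|^{d+2}(\log n)^{-d}n^{-1/4}.$$
So $|v|\le n^{-c}$ on $B_\Omega$. Differentiating $t\mapsto e^{t^2|\omega|^2/2}\varphi(t\omega)$ shows that
$$
\Delta(\omega)=\int_0^1e^{-(1-t^2)|\omega|^2/2}\,\omega^\top v(t\omega)\,dt .
$$
Hence $|\Delta|\le n^{-c}$ on $B_\Omega$.

*Wasserstein distance.* Let $f$ be 1-Lipschitz with $f(0)=0$. Cut it off to obtain a $C$-Lipschitz function $f_1$ that equals $f$ on $B_{\log n}$ and vanishes outside $B_{2\log n}$. This changes the error by $O(1/n)$.

Convolve $f_1$ with $\Omega^d\zeta(\Omega\,\cdot)$, where $\zeta$ is a fixed Schwartz function with integral one and Fourier transform supported in $B_1$. This changes $f_1$ by at most $C/\Omega$, uniformly. By Fourier inversion, the error on the smoothed function is at most $C\|f_1\|_{L^1}\Omega^dn^{-c}=o(1/\Omega)$. So $W_1(\hat p,p)\le C/\Omega$.

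*Number of atoms.* Let $m=\lfloor b\log n\rfloor$ with $b>0$ small, and suppose that $N<m^d$. Then some function
$$f(x)=\sum_{\alpha\in\{1,\dots,m\}^d}a_\alpha e^{\mathrm i\alpha^\top x/\sqrt m},\qquad\sum_\alpha|a_\alpha|^2=1,$$
vanishes at every atom. Parseval's identity on $[-\pi\sqrt m,\pi\sqrt m]^d$ gives $\mathbb E_p|f|^2\ge e^{-d\pi^2m/2}$. All frequencies of $|f|^2$ have norm at most $\sqrt{dm}\le\Omega$, so
$$\mathbb E_p|f|^2=|\mathrm{err}(|f|^2)|\le m^dn^{-c}.$$
These two bounds are incompatible when $b$ is small. ∎

### D.4 Proof of Proposition 3.5

Let $\chi$ be smooth, compactly supported, and equal to one near $B_1$. Put $f_R=\chi(\cdot/R)f$. Then $\|f_R\|_{\mathcal H^d}\le CR^C$, and $\mathcal Af_R=h-\mathbb E_ph$ on $B_R$. Therefore
$$|\mathrm{err}(h)|=|\langle g,f_R\rangle|\le CR^C\sqrt S .$$

Now let $p=p_\psi$ with $p_0=\mathcal N(0,I)$, and let $h(x)=x^{(1)}$. Outside a large ball, $s_p(x)=-x$. There we have $\mathcal A(-e_1)=h$ and $\mathcal Af_*=1$, where
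$$
f_*(x)=-x\,|x|^{-d}e^{|x|^2/2}\int_{|x|}^\infty t^{d-1}e^{-t^2/2}dt .
$$
All derivatives of $f_*$ grow at most polynomially at infinity. Let $f_0$ be a smooth field equal to $-e_1-(\mathbb E_ph)f_*$ outside the ball.

The function $p\,(h-\mathbb E_ph-\mathcal Af_0)$ is smooth, has compact support, and integrates to zero. It is therefore the divergence of a smooth, compactly supported field $f_1$. The field $f=f_0+f_1/p$ satisfies $\mathcal Af=h-\mathbb E_ph$ and has the required growth. ∎
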